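# Multi-Robot Connected Tree Coverage is NP-Hard with Bounded Degree and Logarithmically Many Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $k$ identical robots must visit all $n$ vertices of a tree in minimum time, while staying connected. For maximum degree $d$, Mutzari, Aumann and Kraus gave an exact algorithm running in time $2^{d^{O(k)}}n$. They also gave a greedy scheme with ratio $1+\varepsilon d^{O(k)}$, which improves to $1+O(\varepsilon)$ for $k=3$. We prove four limits on these results. (i) The problem is NP-hard with $d=7$ and $k=O(\log n)$. Moreover, the exponent $d^{\Theta(k)}$ is necessary for $d\ge7$ and large $k$, unless 3-SAT formulas of length $\ell$ can be decided in time $O(2^{\ell^\zeta})$ for every $\zeta>0$. (ii) Unconditionally, for $d\ge 7$ and large $k$, combining two subtrees by adding table entries and taking a minimum requires $2^{d^{\Omega(k)}}$ signatures. (iii) In the same range, the error factor of the greedy scheme is $d^{\Omega(k)}$. (iv) The scheme's degree-independent guarantee fails for every $k\ge4$.

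## 1 Introduction

Robots that clean a building or search a mine often have to stay in contact, which ties their routes together. Mutzari, Aumann and Kraus (2025), henceforth MAK, turned this constraint into an algorithmic advantage. A connected team can pass a given vertex in only $d^{O(k)}$ ways, and their Z-Lemma shows that an optimal traversal repeats no transition. The interaction between two parts of a tree is therefore described by a *signature*, a sequence of $d^{O(k)}$ configurations. This quantity governs both their exact algorithm, which enumerates signatures, and the error of their approximation scheme, GreedyTraverse.

The resulting running time is doubly exponential in $k$, even for bounded degree. There is reason to hope for better. For three robots, MAK group transitions into twelve shapes and remove $d$ from the error. Perhaps only the shape of the team matters, and not the particular branches that it occupies.

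In this paper, we show that this hope fails, already for identical robots on trees. We construct trees in which an efficient team must work on both sides of the root at once, for $d^{\Omega(k)}$ steps. Deciding which parts to cover together amounts to packing $d^{\Omega(k)}$ items into bins.

**Our Contributions.** For $d\ge7$ and $k$ above an absolute constant, we prove:

1. NP-hardness with $d=7$ and $k=O(\log n)$, and a $2^{d^{\Omega(k)}}$ time lower bound under a weak form of the Exponential Time Hypothesis (Theorem 1);
2. an unconditional $2^{d^{\Omega(k)}}$ lower bound on the number of signatures in any min-plus combination of two subtrees (Theorem 2);
3. trees on which GreedyTraverse loses a constant factor unless $\varepsilon\le d^{-\Omega(k)}$ (Theorem 3).

These match the bounds of MAK up to the constant multiplying $k$. A separate example, of unbounded degree, shows that their guarantee for three robots extends to no $k\ge4$ (Proposition 7).

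## 2 Related Work

Without connectivity, tree coverage is NP-hard when $k$ is part of the input (Fraigniaud et al. 2006). Gupta, Sa'ar and Zehavi (2023) show that it is W[1]-hard in $k$, by a reduction from exact bin packing. We also start from a packing problem, but our team is exponentially smaller than the number of bins.

Sinay et al. (2017) study connected tree coverage through the speedup over a single robot. Charrier, Schwarzentruber and Soulier (2018) prove PSPACE-completeness for a model with separate movement and communication edges. Fioravantes et al. (2024) give parameterized results for connected path finding. However, these works do not address the dependence on $k$ and $d$ in the algorithms of MAK.

Deriving a doubly exponential lower bound from hardness with a logarithmic parameter follows Cygan, Pilipczuk and Pilipczuk (2016); see also Foucaud et al. (2023). Theorem 2 uses the standard fooling-set argument (Kushilevitz and Nisan 1997). The only external result that our proofs need is the strong NP-hardness of 3-Partition (Garey and Johnson 1979).

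## 3 Multi-Robot Connected Tree Coverage

We use the model of MAK. A *configuration* places $k$ robots on a tree $T$ so that the occupied vertices form a connected set. In a *step*, each robot waits or crosses one edge, and the result is again a configuration. Robots may share vertices and edges.

A *traversal* $\mathcal X$ starts and ends with all robots at the root $r$, and visits every vertex. Its number of steps is $\mathrm{time}(\mathcal X)$. The problem MRCTC asks for the minimum, $t_{\rm opt}(T)$.

Throughout, $K=k-1$. A *leg* is a pendant path, and its leaf is its *tip*. For a vertex set $W$, let $\langle W\rangle$ be the smallest subtree containing $W$, and let $\mathrm{span}(W)$ be its number of edges.

## 4 Span Lemma: Distant Vertices Take Time

The following inequality drives the analysis of our main construction.

**Lemma 1.** *Consider a sequence of steps in which each $v\in W$ is occupied at time $t_v$. For every integer time $t$,*
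$$K+\sum_{v\in W}|t_v-t|-\mathrm{span}(W)\ge0.$$
*The inequality is strict if $W$ contains distinct leaves $x,v,v'$ such that $t_x=t$, the leaves $v,v'$ are tips of legs hanging from a common vertex $z$, and $t_v,t_{v'}$ are both greater than $t$ or both smaller than $t$.*

*Proof.* The subtree $S$ occupied at time $t$ has at most $K$ edges, and each $v\in W$ is within distance $|t_v-t|$ of it. Joining every $v$ to $S$ by a shortest path gives the inequality.

Suppose that equality holds in the second case. Reversing time if necessary, let $t_v,t_{v'}>t$. Equality forces the robots to occupy distinct vertices, and the joining paths to be edge-disjoint and of the stated lengths. Since $x\in S$, we have $z\in S$: otherwise the paths to $v$ and $v'$ would share the edge entering $z$.

At time $t+1$ the team must be closer to both $v$ and $v'$. By connectivity, each of the two legs has then gained a robot. Both robots must come from $z$, which held only one. ∎

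## 5 Encoding a Packing Problem in a Tree

A *packing instance* has $3m$ items of sizes $a_i$ and $m$ bins of capacities $b_i$. These are positive integers with $\sum a_i=\sum b_i$. A set of items *fills* a bin if its total size equals the capacity. The instance is *perfect* if disjoint triples of items fill all bins. It is *$R$-deficient* if disjoint sets of items can fill at most $m-R$ bins.

**Parameters.** Let $C_0$ be a large absolute constant, $k\ge3C_0$ and $d\ge7$. Put
$$h=\lfloor k/C_0\rfloor,\qquad s=98h,\qquad \Delta=100h.$$
Choose an even $\kappa\in[2h,2h+16]$ such that $u=(K-2\Delta-\kappa)/9$ is an integer. Note that $\kappa\le 8h$. Set
$$\alpha=5u,\qquad\beta=4u+\kappa,\qquad\text{so that}\qquad K=\alpha+\beta+2\Delta.$$
Increasing $C_0$ makes $u/\Delta$ as large as we wish, and we always assume $u\ge1000\Delta$. Finally, let $Q$ be a large constant multiple of $m$, fixed in the proof of Lemma 5.

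**Distribution trees.** Let $d'$ be the largest odd integer below $d$. For $1\le q\le(d')^{h-2}$, Appendix A gives an ordered tree $D(q)$ with the following properties:

- It has $q$ leaves, all at depth $h$, and every vertex has at most $d'$ children.
- The root has one child, and every leaf is an only child.
- If $q$ is odd, every edge has an odd number of leaves below it.

**The tree.** A *stem* is a path of $s$ edges. The tree $T$ has two sides, which share only $r$.

- *The long side* starts with $D(m)$, rooted at $r$. Below its $i$-th leaf we place a stem followed by $D(2Qb_i+6)$. This part represents bin $i$.
- *The short side* starts with $D(6m-1)$ and $D(1)$, both rooted at $r$. Below their $6m$ leaves we place *groups*, which alternate from left to right between items and *spacers*. Item $i$ is a stem followed by $D(2Qa_i+1)$. A spacer is a stem followed by $D(1)$.

The part built so far is the *hub*. Its leaves have depth $\Delta$ and are called *centers*. Each side has $J=2Q\sum a_i+6m$ centers. We attach three *long* legs of length $\alpha$ to each long-side center, and six *short* legs of length $\beta$ to each short-side center.

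The tree has maximum degree at most $d$, $N=9J$ tips and $\Theta(kJ)$ vertices. Since $d'\ge\sqrt d$ and $h-2\ge k/(4C_0)$, it exists whenever
$$J\le d^{c_0k},\qquad c_0=1/(8C_0).\tag{1}$$
Let $M$ be the number of hub edges on the short side. The target time is
$$t^*=J\left(\alpha+\tfrac72\beta+1\right)+\tfrac12M.$$

Intuitively, there are just enough robots to reach one long tip and one short tip together. The team keeps an arm on each side, and covers an item while working inside one bin. The detour to a spacer gives the long arm time to change bins.

**Lemma 2.** *If the instance is perfect, then $t_{\rm opt}(T)\le t^*+2K$.*

*Proof.* Let $z_1,\dots,z_J$ be the short-side centers from left to right, indexed cyclically. Let $\eta_j$ be the distance from $z_j$ to its lowest common ancestor with $z_{j+1}$. Each short-side hub edge is counted once, so $\sum\eta_j=M$.

*Timing.* Let $p_j\in[0,2h]$ count the non-stem edges above $z_j$ for which $z_j$ has even rank, from the left, among the centers below the edge. Each such edge has an odd number of centers below it, so its first and last centers have odd rank. Hence $p_j+p_{j+1}$ is the number of non-stem edges above both $z_j$ and $z_{j+1}$. Define
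$$\theta_j=h+\tfrac52\kappa-p_j+\begin{cases}0&z_j\text{ is in an item},\\ s&z_j\text{ is in a spacer}.\end{cases}$$
Consecutive centers lie either in the same item, or in an item and a spacer. In both cases,
$$\theta_j+\theta_{j+1}=5\kappa+\eta_j.\tag{2}$$
Also $h\le\theta_j\le2\Delta$, and $\theta_j\ge\Delta$ for spacers. Put $\tau_j=\alpha+\theta_j$, so that $\beta+1<\tau_j<2\beta$.

Order the long-side centers $y_1,\dots,y_J$ as follows. For an item with centers $z_p,\dots,z_q$, take $y_{p-1},\dots,y_q$ from the bin in which it is packed. Item $i$ uses $2Qa_i+2$ centers, so every bin is used up exactly. The centers $y_{j-1},y_j$ lie in different bins only if $z_j$ is in a spacer. Their lowest common ancestor is therefore at most $\theta_j$ above them.

*Moves.* An *arm* is a path from $r$ with one robot on each vertex. Robots on consecutive vertices of a path *slide* by all advancing along it, one edge per step. An arm *swings* from its endpoint to another vertex of the same depth as follows. If their lowest common ancestor is $\ell$ edges above them, the last $\ell+1$ robots slide for $\ell$ steps. That ancestor stays occupied, and the robots above it do not move.

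*Rounds.* Round $j$ has length $P_j=\tau_j+\beta+1+2\alpha$. At its time $0$, the long arm ends at the third tip of $y_{j-1}$. Write $x_0,\dots,x_5$ for the tips of $z_j$. The following motions take place; the first begins during the previous round.

| Time | Motion |
|---|---|
| $[\tau_j-2\beta,\ \tau_j]$ | The short arm swings $x_0\to x_1\to x_3$. Its $\beta+1$ moving robots are the *old crew*. |
| $[0,\ \beta+1]$ | All other robots, which form a path from the long tip to the parent of $z_j$, slide until they reach $x_2$. The first $\beta+1$ of them are the *new crew*. |
| $[\beta+1,\ 3\beta+1]$ | The new crew swings $x_2\to x_4\to x_5$. |
| $[\beta+1,\ \tau_j]$ | The shortened long arm swings into the first leg of $y_j$, and waits. |
| $[\tau_j,\ \tau_j+\beta+1]$ | All robots outside the new crew, which form a path starting at $x_3$, slide until they reach the first tip of $y_j$. |
| $[\tau_j+\beta+1,\ P_j]$ | The long arm swings to the second and third tips of $y_j$. |
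| $[3\beta+1,\ 4\beta+1+\eta_j]$ | The short arm swings from $x_5$ to the tip $x_0$ of $z_{j+1}$. |

The swing in the fourth row needs at most $\alpha-\beta-1+\theta_j$ steps, which is the time allotted. The fifth row ends before the last row begins, since $\tau_j<2\beta$. By (2) and $5\kappa=5\beta-4\alpha$,
$$4\beta+1+\eta_j=P_j+\tau_{j+1}-2\beta.$$
Thus the last row ends exactly when the first row of the next round begins.

Concurrent rows move disjoint sets of robots. Each moving set is contiguous and stays joined to $r$ through occupied vertices, so all steps are valid. The rounds form a closed sequence that visits every vertex, of length
$$\sum_jP_j=J(3\alpha+\beta+1)+\tfrac12(5\kappa J+M)=t^*.$$
Finally, the team can gather at $r$ in at most $K$ steps, by moving every robot toward $r$. Reversing these steps deploys it. ∎

## 6 Fast Traversals Reveal a Packing

We now prove a converse to Lemma 2. Hidden constants in this section and in Appendix B are absolute. In particular, they do not depend on $C_0$ or $Q$.

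Fix any traversal $\mathcal X$ of $T$, and let $E=\mathrm{time}(\mathcal X)-t^*$. List the tips $v_1,\dots,v_N$ by their first visit times $t_1\le\dots\le t_N$. Repeating $\mathcal X$ extends both sequences, with $v_{i+N}=v_i$ and $t_{i+N}=t_i+\mathrm{time}(\mathcal X)$. Positions are counted modulo $N$.

Position $i$ has *type* A if $v_i$ is long, and type B otherwise. Its *window* is $W_i=\{v_{i-2},\dots,v_{i+2}\}$, and its *slack* is
$$\sigma_i=K+(t_{i+2}-t_{i-2})+(t_{i+1}-t_{i-1})-\mathrm{span}(W_i).$$
By Lemma 1, $\sigma_i$ is a nonnegative integer. Summing gives
$$\sum_i\sigma_i=NK+6\,\mathrm{time}(\mathcal X)-\sum_i\mathrm{span}(W_i).\tag{3}$$

Call $i$ *heavy* if $\sigma_i>u/100$, and let $w$ be the number of heavy positions. Call $i$ *regular* if the positions within distance 20 of it are not heavy, and their types form a contiguous part of the periodic word $(\mathrm{ABABABBBB})^\infty$. This is the word produced by the rounds of Lemma 2.

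**Lemma 3.** *All but $O(w)$ positions are regular.*

An *exit* of a set of short tips is a member whose next short tip lies outside the set. Let $\rho$ be the total number of exits of those items that have more than one exit. Let $\psi$ be the number of windows containing long tips from two different bins. Write $x_+=\max(x,0)$.

**Lemma 4.** *If $C_0$ is large enough, then*
$$\tfrac12\sum_i(\sigma_i-1)_++s\left(\psi+\tfrac14\rho\right)\le6E.$$
*In particular, $E\ge0$ and $w=O(E/u)$.*

**Lemma 5.** *If $Q/m$ is a large enough constant, then disjoint sets of items fill at least $m-O(E/h)$ bins.*

The proofs are in Appendix B. The idea is that leaving the periodic word costs $\Omega(u)$, while it saves only $O(\Delta)$ inside the hub. Once the word is fixed, interrupting an item, or changing bins during an item, costs $\Omega(h)$.

Since $K/h\le2C_0$, Lemmas 2 and 5 give the following.

**Proposition 6.** *There is an absolute constant $R$ such that, whenever (1) holds, perfect instances have $t_{\rm opt}(T)\le t^*+2K$, and $R$-deficient instances have $t_{\rm opt}(T)>t^*+2K$.*

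## 7 Lower Bounds for Solving MRCTC

From now on, $k_0\ge3C_0$ is a sufficiently large absolute constant. We use the following consequence of the Exponential Time Hypothesis.

**Hypothesis H.** For some $\zeta>0$, no algorithm decides 3-SAT formulas of length $\ell$ in time $O(2^{\ell^\zeta})$.

**Theorem 1.** *MRCTC is NP-hard on trees of maximum degree 7 with $k=O(\log n)$. Under Hypothesis H, there is $c>0$ such that MRCTC has no algorithm with running time $2^{d^{ck}}n^{O(1)}$. This holds for each fixed degree bound $d\ge7$, and also for each fixed $k\ge k_0$.*

*Proof.* In 3-Partition we are given $3m_0$ positive integers $q_i\le S$ with sum $m_0S$, and must split them into triples of sum $S$. This is NP-hard with unary input.

Let $G=3S+1$. For each $\nu=1,\dots,R$, create items of sizes $G(4^{R+2}+4^\nu)+q_i$, and $m_0$ bins of capacity $3G(4^{R+2}+4^\nu)+S$.

By size, a set that fills a bin has exactly three items. Reducing modulo $G$ shows that their $q_i$ sum to $S$. Comparing base-4 digits then shows that all three come from the same copy $\nu$ as the bin. Hence yes-instances become perfect, and no-instances become $R$-deficient.

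The number $J$ is polynomial in the input length. For fixed $d$, take the least $k\ge k_0$ satisfying (1). Then $k=O(\log n)$, and Proposition 6 gives NP-hardness. For fixed $k$, take instead the least $d\ge7$ satisfying (1).

In both cases $d^{c_0k}=O(J)$. Starting from 3-SAT, we have $J=O(\ell^{C})$ for an absolute constant $C$. The supposed algorithm would decide 3-SAT in time $2^{O(\ell^{Cc/c_0})}\ell^{O(1)}$. This contradicts Hypothesis H when $c<\zeta c_0/C$. ∎

At a join node, the algorithm of MAK adds costs from two tables and minimizes over compatible signatures. We next show, without any complexity assumption, that no choice of signatures makes such tables small. Write $P\oplus P'$ for the tree obtained by identifying the roots of $P$ and $P'$.

**Theorem 2.** *For $d\ge7$ and $k\ge k_0$, there are $q=2^{d^{\Omega(k)}}$ pairs of rooted trees $(P_i,P'_i)$ with the following property. Every $P_i\oplus P'_j$ has maximum degree at most $d$, and any representation*
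$$t_{\rm opt}(P_i\oplus P'_j)=\min_{\xi\in\Sigma}\big(f(i,\xi)+g(j,\xi)\big)\qquad\text{for all } i,j,$$
*with $f,g$ taking values in $\mathbb R\cup\{\infty\}$, has $|\Sigma|\ge q$.*

*Proof.* Among the $p$-element subsets of $\{2p+1,\dots,4p\}$, at least $\binom{2p}{p}/(4p^2)$ have the same sum. Let $m=Rp$. For two such subsets $X,Y$, form an instance with

- $R$ bins of capacity $3mx+2$ for each $x\in X$;
- $R$ items of size $3my$ for each $y\in Y$, and $2m$ items of size 1.

A filled bin contains exactly one large item, and that item has $y=x$. So the instance is perfect if $X=Y$, and $R$-deficient otherwise. Since $J$ is polynomial in $p$, condition (1) allows $p=d^{\Omega(k)}$.

The long side $P_X$ depends only on $X$. The short side $P'_Y$ and the target $t^*$ depend only on $Y$. Put $F(X,Y)=t_{\rm opt}(P_X\oplus P'_Y)$. Proposition 6 gives $F(X,Y)>F(Y,Y)$ whenever $X\ne Y$.

If one signature attained both $F(X,X)$ and $F(Y,Y)$, it would give $F(X,Y)+F(Y,X)\le F(X,X)+F(Y,Y)$, a contradiction. Hence every subset needs its own signature. ∎

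## 8 Lower Bounds for GreedyTraverse

GreedyTraverse covers $T$ by subtrees, which we call *pieces*, of at most $2/\varepsilon$ vertices. Two pieces share at most one vertex. The pieces come from a depth-first search, which accumulates consecutive child subtrees and cuts off a piece when its size exceeds $1/\varepsilon$.

The team tours the pieces rooted at $r$ one after another, each optimally. On first reaching another vertex at which further pieces are rooted, it regroups, covers them recursively, and resumes.

**Theorem 3.** *There is $c>0$ such that, for all $d\ge7$ and $k\ge k_0$, some tree of maximum degree at most $d$ makes GreedyTraverse take at least $(1+c)\,t_{\rm opt}$ steps for every $\varepsilon\in[d^{-ck},1)$. Thus any guarantee $1+\varepsilon\cdot\mathrm{error}(k,d)$ for this algorithm has $\mathrm{error}(k,d)\ge c\,d^{ck}$.*

*Proof.* Take one bin and three equal items that fill it, as large as (1) allows. Then $J=\Theta(d^{c_0k})$.

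The root has degree three, so the pieces containing it have $O(1/\varepsilon)$ vertices in total. Each recursive call from these pieces visits tips of one type only. The type word therefore changes letter $O(1/\varepsilon)$ times, and only $O(1/\varepsilon)$ positions are regular.

If $1/\varepsilon\le d^{c_0k/2}$, then for large $k_0$ at least $N/2$ positions are irregular. Lemmas 3 and 4 give $E=\Omega(uJ)=\Omega(kJ)$. On the other hand, $t_{\rm opt}\le t^*+2K$ and $t^*=O(kJ)$. ∎

For small teams, a simpler tree shows where the degree-independent guarantee ends.

**Proposition 7.** *Fix $k\ge4$ and $0<\varepsilon\le1/(6k+1)$. On ordered trees of depth two and unbounded degree, the worst-case ratio of GreedyTraverse is at least $1+\frac1{k(6k+2)}$.*

*Proof.* Let $j=6k$. The first $p$ children of $r$ are centers of stars with $j$ leaves each. They are followed by $(k-2)(j+2)p/2$ children that are leaves.

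Two robots, one a step behind the other, can cover the stars in turn. Each takes half of every star's leaves, spending $j+2$ steps per star. The other $k-2\ge2$ robots share the leaves of $r$ equally. One of them starts a step late, so $r$ is always occupied. Hence $t_{\rm opt}\le(j+2)p+1$.

Now consider any traversal of a tree consisting of $r$ and $q$ stars only. Let $U$ count the entries of robots into stars, and let $I$ count the robot-steps spent waiting. By connectivity, each star is entered at least twice. If $q'$ stars are entered exactly twice, then $U\ge3q-q'$.

Whenever a leaf of one of these $q'$ stars is occupied, so are its center and $r$. At most $k/2$ such leaves are occupied at once, so this happens at $2jq'/k=12q'$ or more times. At each of them, a robot at $r$ next waits or enters a star. Thus $U+I\ge12q'$, and the number of robot-steps is at least
$$2jq+2U+I\ge2jq+\max(6q-2q',\,12q')\ge(2j+5)q.$$

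Since $j+1\le1/\varepsilon$, GreedyTraverse cuts no star, and at most one piece mixes stars with leaves of $r$. Each leaf of $r$ costs two robot-steps. The greedy time is therefore at least
$$\frac{(2j+5)p+(k-2)(j+2)p}{k}-O(1/\varepsilon)=(j+2)p+\frac pk-O(1/\varepsilon).$$
Let $p\to\infty$. ∎

## 9 Scope

Connected identical robots are a special case of the formation model of MAK. Our bounds therefore apply to that model as well, as bounds in $k$ and $d$. Theorem 3 and Proposition 7 concern GreedyTraverse only, and do not exclude other approximation schemes. We have not optimized the constants, and Theorems 1–3 leave degrees $3\le d\le6$ open.

## A Distribution Trees

An integer $1\le q\le(d')^\ell$, with $\ell\ge1$, is a sum of at most $d'$ positive parts, each at most $(d')^{\ell-1}$. If $q$ is odd, all parts can be taken odd. For $q\le d'$, use $q$ ones. Otherwise, start with $d'$ ones and repeatedly add 2 to a part that is below the bound.

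Recursing from $\ell=h-2$ gives a tree with $q$ leaves at depth $h-2$. Adding one edge above its root and one below each leaf gives $D(q)$.

## B Omitted Proofs

Let $L_i\in\{\alpha,\beta\}$ be the length of the leg of $v_i$. Apply Lemma 1 at time $t_i$ to $W_i$ with a tip removed, to $W_i$ with a tip added, and to three consecutive tips. This gives

- **(a)** $|t_j-t_i|\le\mathrm{dist}(v_j,\langle W_i\setminus\{v_j\}\rangle)+\sigma_i$ for $j=i\pm2$;
- **(b)** $|t_j-t_i|\ge\mathrm{dist}(v_j,\langle W_i\rangle)-\sigma_i$ for $j=i\pm3$;
- **(c)** $t_{i+1}-t_{i-1}\ge\mathrm{span}(\{v_{i-1},v_i,v_{i+1}\})-K$.

The right side of (c) is at least $\alpha$ for types ABA, and at least $\beta$ for types ABB or BBA. The distances in (a) and (b) lie in $[L_j,L_j+2\Delta]$.

Put $\delta=u/50$. Whenever the two positions involved are not heavy,
$$t_{i+2}-t_i\le\min(L_i,L_{i+2})+\delta,\qquad t_{i+3}-t_i\ge\max(L_i,L_{i+3})-\delta.\tag{4}$$
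We also have $K\le\alpha+\beta+\delta$, $\alpha-\beta\ge40\delta$ and $5\alpha-6\beta\ge40\delta$.

### Proof of Lemma 3

We first show that each of four patterns, starting at position 0, forces a heavy position within distance 10. Suppose that there is none, so (4) applies.

- **AA.** By (c), $2\alpha+L_2\le K+t_2-t_0\le K+L_2+\delta$. Hence $\alpha-\beta\le2\delta$.
- **ABBA.** Lemma 1 at time $t_1$ gives $2\alpha+2\beta\le K+(t_2-t_0)+(t_3-t_1)\le K+2\beta+2\delta$. Hence $\alpha-\beta\le3\delta$.
- **ABBBA.** Lemma 1 at time $t_2$ gives $2\alpha+3\beta\le K+(t_4-t_0)+(t_3-t_1)\le K+3\beta+3\delta$. Hence $\alpha-\beta\le4\delta$.
- **ABABABA.** By the argument for AA, positions $-1$ and $7$ have type B. Six uses of (4) give $t_9-t_{-3}\le6\beta+6\delta$. Splitting instead at positions $0,2,4,6$, and using (4) and (c), gives $t_9-t_{-3}\ge5\alpha-2\delta$. Hence $5\alpha-6\beta\le8\delta$.

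Each conclusion is false. So these patterns occur $O(w)$ times in total.

Consider the $3J$ differences between consecutive A-positions. They sum to $9J$, so triples of consecutive differences have average sum 9. All but $O(w)$ triples avoid the values $1,3,4$ and differ from $(2,2,2)$. Such a triple has sum at least 9, with equality only for permutations of $(2,2,5)$.

The total deficit below 9 is $O(w)$, and hence so is the total excess above 9. The triples that are not permutations of $(2,2,5)$ therefore number $O(w)$ and cover $O(w)$ positions. Any position farther than 40 from these triples and from the heavy positions is regular. ∎

### Proof of Lemma 4

We bound $\sum_i\mathrm{span}(W_i)$ from below. If a window contains both types, its span is the number of edges above at least one of its tips. Otherwise, its span is smaller than that number by at most $\Delta$. By Lemma 3, only $O(w)$ windows are of the second kind. At a loss of $O(\Delta w)$, we may therefore count, for each edge, the windows that have a tip below it.

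**Legs.** Each tip is in five windows. The legs contribute $5J(3\alpha+6\beta)$.

**Long side of the hub.** A window with a long tip contributes at least $\Delta$, and at least $\Delta+s$ if it meets two bins. The total is at least $\Delta N+s\psi-O(\Delta w)$.

**Short side of the hub.** For an edge $e$, let $Z_e$ be the set of positions of tips below it. For $i\in Z_e$, let $g_e(i)$ be the distance to the next position in $Z_e$, and $g(i)$ the distance to the next B-position. Exactly $\sum_{i\in Z_e}\min(5,g_e(i))$ windows meet $Z_e$. Define
$$X_e=\sum_{i\in Z_e}\big[\min(5,g_e(i))-\min(2,g(i))\big].$$
The sum of $\min(2,g(i))$ over all B-positions is $N$ minus the number of occurrences of AA. Every short tip is below $\Delta$ hub edges. The contribution is therefore at least $\Delta N+\sum_eX_e-O(\Delta w)$.

Every term of $X_e$ is nonnegative, and the term of an exit of $Z_e$ is at least 1. A term with $g_e(i)\ge5$ is at least 3, and equals 4 if $g(i)=1$. If there is no such term, then $X_e\ge N-\sum_{i\in Z_e}g(i)\ge6$, because at least six short tips lie outside $Z_e$. We draw three conclusions.

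1. Always $X_e\ge3$.
2. If $Z_e$ has $x\ge2$ exits, then $X_e\ge\max(4,x)$, so $X_e-3\ge x/4$. The item stems thus add at least $s\rho/4$.
3. For the last two edges above a center, $|Z_e|=6$, so some $g_e(i)\ge5$. Hence $X_e-3$ is at least the number of exits with $g(i)=1$. These edges add at least $2\chi$, where $\chi$ counts adjacent BB pairs with different centers.

Altogether,
$$\sum_i\mathrm{span}(W_i)\ge5J(3\alpha+6\beta)+2\Delta N+3M+2\chi+s(\psi+\rho/4)-O(\Delta w).$$
The first three terms sum to $NK+6t^*-6J$. By (3),
$$\sum_i\sigma_i+s(\psi+\rho/4)\le6E+6J-2\chi+O(\Delta w).\tag{5}$$

**Unavoidable slack.** Consider a block ABBBBA containing a regular position, and number it $0,\dots,5$. By (4) and (c),
$$t_3-t_0\ge\alpha-\delta>\beta+\delta\ge\max(t_3-t_1,\ t_2-t_0),$$
$$t_2-t_{-3}\ge(\alpha-\delta)+\beta>2\beta+2\delta\ge t_1-t_{-3}.$$
Thus $t_0<t_1<t_2<t_3$, and by symmetry $t_3<t_4<t_5$.

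For $i=0,1,2$, suppose that $v_{i+1}$ and $v_{i+2}$ share a center. The strict case of Lemma 1 then gives $\sigma_i\ge1$ and $\sigma_{i+3}\ge1$. These blocks contain six of every nine positions of the periodic word, and each pair counted by $\chi$ excludes at most two positions. By Lemma 3, at least $6J-2\chi-O(w)$ positions have positive slack.

Subtracting this count from (5) yields, for an absolute constant $C_1$,
$$\sum_i(\sigma_i-1)_++s(\psi+\rho/4)\le6E+C_1\Delta w.$$
Each heavy position contributes at least $u/200$ to the first sum. Choose $C_0$ so that $u\ge400C_1\Delta$. Then $C_1\Delta w$ is at most half of that sum, and the lemma follows. ∎

### Proof of Lemma 5

We may assume $E\le hm$, since the claim is trivial otherwise.

Call a position a *fault* if it is irregular, has slack greater than $h$, or has a window meeting two bins. By Lemmas 3 and 4, there are $O(E/h)$ faults, and $\rho=O(E/h)$.

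Mark all faults and all exits of groups. A spacer has only six tips, so there are $O(m)$ marks. An *arc* is a maximal interval of unmarked positions. All short tips of an arc belong to one group. Its types follow the periodic word, so it has half as many long tips as short tips, up to $O(1)$.

**An arc stays in one bin.** We claim that two consecutive long tips, both farther than 20 from the ends of their arc, lie in the same bin. If their positions differ by 2, they share a window, and the claim holds because the arc has no fault.

Otherwise, number them $0$ and $5$. Positions $-4,-2,0$ have type A, and the odd positions from $-7$ to $3$ have type B. Centers of one group are within distance $2h$ of each other, so five uses of (a) give
$$t_3-t_{-7}\le5(\beta+3h).$$
Suppose that $v_0$ and $v_5$ lie in different bins. The only long tip of $W_3$ is $v_5$, so $\mathrm{dist}(v_0,\langle W_3\rangle)\ge\alpha+h+s$. By (b) and (c),
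$$t_{-4}-t_{-7}\ge\alpha-h,\qquad t_0-t_{-4}\ge2\alpha,\qquad t_3-t_0\ge\alpha+s.$$
Hence $s\le5\beta-4\alpha+16h=5\kappa+16h\le56h$. This contradicts $s=98h$, and proves the claim.

Assign each arc to a bin that contains all but $O(1)$ of its long tips.

**Reading off the packing.** Call an item *intact* if it has one exit and all its other tips lie in one arc. Assign it to the bin of that arc.

The remaining items meet only $O(E/h)$ arcs. Indeed, the items with several exits form $\rho$ runs of consecutive short tips, an item with one exit can fail to be intact only through a fault, and each fault cuts at most one run. So all but $O(E/h)$ bins receive no arc meeting such an item.

Fix one of these bins, say bin $i$, and let $I$ be the set of intact items assigned to it. An arc with no item tips has length $O(1)$. There are $O(m)$ arcs and marks, so counting the long tips of the bin gives
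$$\Big|\,3(2Qb_i+6)-\sum_{j\in I}3(2Qa_j+1)\Big|=O(m).$$
Thus $Q\,\big|b_i-\sum_{j\in I}a_j\big|=O(m)$. If $Q/m$ is a large enough constant, this integer difference is zero, and $I$ fills the bin. The sets $I$ of different bins are disjoint. ∎
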